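# Metric selection for ADMM under non-commuting curvature bounds: a cross-ratio approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—The speed of ADMM depends strongly on the matrix that weights its augmentation term. We ask how this metric should be chosen when both objective functions come with matrix-valued convexity and smoothness bounds, which may be singular and need not commute. The answer is governed by one number $\kappa$, the largest eigenvalue of the cross-ratio of the four bounds. We give in closed form the unique metric under which the two half-steps have opposite bounds, up to a change of coordinates. For this metric we find the exact region that the eigenvalues can occupy for a given $\kappa$, and we show that it also controls the global convergence on non-smooth convex problems. In particular, standard ADMM has asymptotic rate at most $(1+2/\sqrt\kappa)^{-1/2}$ for $\kappa\ge4$. When the variables may be vector valued, no metric improves on this to first order in $1/\sqrt\kappa$, whatever the bounds. A variant with two metrics attains the optimal contraction factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

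## I. Introduction

The alternating direction method of multipliers (ADMM) is a standard tool for splitting a convex problem into simpler pieces [1]. It addresses

$$\min\; f_1(x_1)+f_2(x_2)\quad\text{s.t.}\quad A_1x_1=A_2x_2+b_0 \tag{1}$$

by alternately minimising an augmented Lagrangian. The quadratic penalty is weighted by a matrix $E\succ0$, the *metric*. A second parameter is the relaxation $q$, with $q=\frac12$ for the standard algorithm.

Much is known about tuning these parameters. Optimal values for classes of quadratic problems are given in [2], and local rates under partial smoothness in [3]. Giselsson and Boyd [4] select the metric by minimising the condition number of one function, which must be both smooth and strongly convex. When one function is smooth and the other strongly convex, tight contraction factors are available from [5], [6]. With scalar bounds on both functions, Briceño-Arias and Roldán [7] obtain a faster rate by modifying the algorithm; see also [8]. The results of [5]–[8] describe each function by scalar constants.

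The closest viewpoint to ours is that of Erseghe [9]. There each function has a convexity matrix $C_i$ and a smoothness matrix $S_i$, and the two half-steps are studied jointly. That analysis assumes that the lower and upper bounds commute [9, Assumption 4 and Remark 2], and it locates eigenvalues from scalar ranges. This leaves a natural question: *given the four matrices, which metric should be used, and how fast is the resulting algorithm?* Scalar constants cannot settle it. If each function is curved only in some directions and smooth only in some directions, they certify no linear rate in any metric.

We answer the question without any commutativity. Specifically, we:

1. identify a joint condition number $\kappa$ and an explicit *balanced* metric (Theorem 1);
2. determine the best one-step contraction gap within a factor of two, and exactly when the half-steps may use different metrics (Theorems 2 and 3);
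3. find the exact eigenvalue region for the balanced metric, and turn it into a global rate (Theorems 4 and 5);
4. show that this rate is optimal to first order for every set of bounds, when the variables may be vector valued (Theorem 6).

Several tools are borrowed. Matrix cross-ratios and the normal form of four Lagrangian subspaces belong to Siegel's symplectic geometry [10], [11]. For scalar bounds, the rate of Theorem 3 is the one in [7]. We also use the exponential representation of Herglotz functions [12], multipliers of Zames–Falb type [13], [14], and the conformal mapping argument of gain margin theory [15].

Section II sets up the problem, and Section III introduces $\kappa$ and the balanced metric. Section IV deals with contraction factors, and Section V with eigenvalues and asymptotic rates. Examples and conclusions are in Sections VI and VII. The theorems are proved in the Appendices.

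## II. Structure of ADMM under matrix bounds

Throughout, $\mathrm j$ is the imaginary unit, $\rho(\cdot)$ is the spectral radius, $\|x\|_M^2=x^TMx$, and $h(X)=(I-X)(I+X)^{-1}$. The geometric mean $A\#B$ is the unique $X\succ0$ with $XA^{-1}X=B$. The interval $[L,U]$ is the set of symmetric $X$ with $L\preceq X\preceq U$.

### A. Douglas–Rachford form

ADMM sees $f_i$ and $A_i$ only through the function $v\mapsto\inf\{f_i(x):A_ix=v\}$ [16]. We place our assumptions on these functions, and so take $A_i=I$ and $b_0=0$. The algorithm is then [9, Sec. II]

$$z^+=(1-q)z+q\,\mathcal D_1\mathcal D_2(z). \tag{2}$$

Here the reflected proximity operator $\mathcal D_i$ maps $E^{1/2}x+E^{-1/2}u$ to $E^{1/2}x-E^{-1/2}u$ whenever $u\in\partial f_i(x)$.

**Assumption 1.** Matrices $C_i\succeq0$ and $W_i\succeq0$ are given. Each $f_i$ is proper, lower semicontinuous and convex on $\mathbb R^n$, and every difference $(x,u)$ of two points in the graph of $\partial f_i$ satisfies

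$$u^Tx\ \ge\ \|x\|_{C_i}^2+\|u-C_ix\|_{W_i}^2. \tag{3}$$

Such functions are called *admissible*. □

For $W_i=(S_i-C_i)^{-1}$, inequality (3) is the usual cocoercivity form of $C_i$-strong convexity and $S_i$-smoothness. If $S_i-C_i$ is singular, $S_i$ can be enlarged slightly. A singular $W_i$ allows kinks, constraints and rank-deficient $A_i$.

**Assumption 2.** $C=C_1+C_2\succ0$ and $W_1+W_2\succ0$. □

### B. Loewner intervals for $\mathcal D_i$

Let $T_i=(I+W_iC_i)^{-1}W_i\succeq0$, which equals $S_i^{-1}$ when $S_i$ is finite. The slope bounds of [9] are

$$L_i=-h(E^{1/2}T_iE^{1/2}),\qquad U_i=h(E^{-1/2}C_iE^{-1/2}).$$

They lie in $[-I,I]$. A solution corresponds to a point where the graphs of $\partial f_1$ and $-\partial f_2$ meet. On differences of points in these two graphs, (3) reads $\Phi_1\le0$ and $\Phi_2\le0$, respectively, where

$$\Phi_1=\|x\|^2_{C_1}+\|u-C_1x\|^2_{W_1}-u^Tx,\qquad \Phi_2=\|x\|^2_{C_2}+\|u+C_2x\|^2_{W_2}+u^Tx.$$

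In the coordinates $y=(E^{1/2}x+E^{-1/2}u)/\sqrt2$ and $z=(E^{1/2}x-E^{-1/2}u)/\sqrt2$, we have

$$\begin{aligned}\Phi_1&=(z-U_1y)^T(U_1-L_1)^{-1}(z-L_1y),\\ \Phi_2&=(y-U_2z)^T(U_2-L_2)^{-1}(y-L_2z).\end{aligned} \tag{4}$$

To check the first line, rescale to $E=I$ and substitute

$$z-U_1y=\sqrt2(I+C_1)^{-1}(C_1x-u),\qquad z-L_1y=\sqrt2(I+T_1)^{-1}(x-T_1u),$$

$$U_1-L_1=2(I+T_1)^{-1}(I+W_1C_1)^{-1}(I+C_1)^{-1}.$$

The second line follows by changing the sign of $u$. The symmetric matrix $U_i-L_i$ is thus always invertible, and it equals $2I$ when $C_i=W_i=0$. By continuity, $L_i\prec U_i$.

**Lemma 1.** If $f_i$ is admissible, then for all $p,p'$ there is $X_i\in[L_i,U_i]$ with $\mathcal D_i(p)-\mathcal D_i(p')=X_i(p-p')$. Conversely, every $X_i\in[L_i,U_i]$ is the operator $\mathcal D_i$ of an admissible function. □

*Proof.* For $L\prec U$ and symmetric $X$, put $K=(U-L)^{1/2}$ and $Y=K^{-1}(X-L)K^{-1}$. Then

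$$(X-L)(U-L)^{-1}(X-U)=K(Y^2-Y)K\preceq0\iff X\in[L,U]. \tag{5}$$

The map $\mathcal D_i$ is a Lipschitz gradient, so it has a symmetric Jacobian almost everywhere. By (4) and (5) this Jacobian lies in $[L_i,U_i]$. Averaging along segments gives the first claim for almost all $p,p'$, and compactness gives it for all.

Conversely, a symmetric contraction is the reflected proximity operator of a convex quadratic function restricted to a subspace. This function is admissible by (4) and (5). ∎

*Remark 1.* A matrix in $[L_i,U_i]$ need not commute with the end points, even if these commute with each other. A worst-case analysis must therefore cover more matrices than the diagonal family of [9, Sec. IV]. □

*Remark 2.* Assumption 2 is necessary for a strict contraction. If it fails, $U_1U_2$ or $L_1L_2$ has the eigenvalue $1$ in every metric. □

## III. Joint role of the four bounds

### A. A joint condition number

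The graphs of the four end points do not depend on $E$:

$$\begin{aligned}\mathcal U_1&=\{z=U_1y\}=\{u=C_1x\},&\mathcal L_1&=\{z=L_1y\}=\{x=T_1u\},\\ \mathcal U_2&=\{y=U_2z\}=\{u=-C_2x\},&\mathcal L_2&=\{y=L_2z\}=\{x=-T_2u\}.\end{aligned}$$

One singular value decomposition diagonalises all four. Write

$$(W_1+C^{-1})^{-1/2}\,C^{-1}\,(W_2+C^{-1})^{-1/2}=O_1^T\Sigma O_2,\qquad B_i=O_i(W_i+C^{-1})^{1/2},$$

so that $B_i^TB_i=W_i+C^{-1}$ and $B_1^T\Sigma B_2=C^{-1}$. Introduce the coordinates

$$a=B_1(u-C_1x),\qquad b=B_2(u+C_2x).$$

Substituting $x=C^{-1}(B_2^{-1}b-B_1^{-1}a)$ gives

$$\Phi_1=\|a\|^2-a^T\Sigma b,\qquad \Phi_2=\|b\|^2-a^T\Sigma b, \tag{6}$$

$$\mathcal U_1=\{a=0\},\quad \mathcal L_1=\{a=\Sigma b\},\quad \mathcal U_2=\{b=0\},\quad \mathcal L_2=\{b=\Sigma a\}. \tag{7}$$

The symplectic form of two points takes the three forms

$$\omega=x^Tu'-u^Tx'=z^Ty'-y^Tz'=b^T\Sigma a'-a^T\Sigma b'. \tag{8}$$

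By Assumption 2 the form $\Phi_1+\Phi_2$ is positive definite, so $0\prec\Sigma\prec I$. Write $\Sigma=\sin\Theta$, where $\Theta$ is diagonal with entries in $(0,\pi/2)$, and let $\theta$ be the largest entry. We define

$$\kappa=\frac1{\cos^2\theta}=\frac{1}{1-\rho\big((I+CW_1)^{-1}(I+CW_2)^{-1}\big)},\qquad r=\tan^2\frac\theta2=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

The link with ADMM is the matrix cross-ratio

$$\chi(\lambda)=(\lambda I-U_1U_2)^{-1}(\lambda I-U_1L_2)(\lambda I-L_1L_2)^{-1}(\lambda I-L_1U_2).$$

**Lemma 2.** In every metric, $\chi(1)$ is well defined and similar to $(\cos\Theta)^{-2}$. □

*Proof.* By (7) the four subspaces are pairwise complementary. Project $\mathcal U_2$ onto $\mathcal L_2$ along $\mathcal L_1$, and then back onto $\mathcal U_2$ along $\mathcal U_1$. The two steps preserve $z-L_1y$ and $z-U_1y$, respectively, so their composition is $z\mapsto\chi(1)z$. They also preserve $a-\Sigma b$ and $a$, respectively, so the composition is $a\mapsto(I-\Sigma^2)^{-1}a$. ∎

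For finite $S_i$, the same computation in the coordinate $x$ gives

$$\kappa=\rho\big((C_1+C_2)^{-1}(C_1+S_2)(S_1+S_2)^{-1}(S_1+C_2)\big).$$

### B. The balanced metric

Call $E$ *balanced* if there is $G\succ0$ such that

$$L_2=-GU_1G,\qquad U_2=-GL_1G. \tag{9}$$

Define the complex matrices

$$P=(\tan\Theta)^{1/2}(B_2C_2-\mathrm je^{\mathrm j\Theta}B_1C_1),\qquad Q=(\tan\Theta)^{1/2}(B_2+\mathrm je^{\mathrm j\Theta}B_1).$$

**Theorem 1.** The matrices $P^*P$ and $Q^*Q$ are real and positive definite. There is exactly one balanced metric, namely

$$E=(Q^*Q)^{-1}\,\#\,(P^*P). \tag{10}$$

□

*Proof.* See Appendix A. ∎

For this metric put $L=G^{-1/2}L_2G^{-1/2}$ and $U=G^{-1/2}U_2G^{-1/2}$. For all $X_i\in[L_i,U_i]$ we then have

$$N=G^{1/2}X_1X_2G^{-1/2}=-XX',\qquad X,X'\in[L,U]. \tag{11}$$

Both factors now range over the *same* interval. Moreover, $U^2$ and $L^2$ are similar to the contractions $-L_1U_2$ and $-U_1L_2$, so

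$$-I\preceq L\prec U\preceq I. \tag{12}$$

*Example.* For scalar bounds, (10) becomes

$$E^2=\frac{C_1+C_2+W_1C_1^2+W_2C_2^2}{W_1+W_2}.$$

This contains both $E^2=C_1S_1$ from [4], when $C_2=W_2=0$, and $E^2=C_2S_1$ from [5], [9], when $C_1=W_2=0$. □

## IV. Contraction properties

### A. One metric

**Theorem 2.**

1. With the balanced metric and $0<q<1$, the map (2) is a contraction in $\|\cdot\|_G$ for all admissible $f_1,f_2$, with factor
$$\max\Big\{1-\frac{2q}{2\sqrt\kappa+1},\ 2q-1\Big\}.$$
For $q=(2\sqrt\kappa+1)/(2\sqrt\kappa+2)$, this equals $1-1/(\sqrt\kappa+1)$.
2. For any metric, any $q$ and any norm, a contraction factor valid for all admissible pairs is at least $r=1-2/(\sqrt\kappa+1)$. □

*Proof.* See Appendix B. ∎

### B. Two metrics

The lower bound is attained if each half-step has its own metric. Consider

$$\begin{aligned}x_2&=\arg\min_x f_2(x)+\tfrac12\|x\|_{E_1}^2-z^Tx,& y&=(E_1+E_2)x_2-z,\\ x_1&=\arg\min_x f_1(x)+\tfrac12\|x\|_{E_2}^2-y^Tx,& z^+&=(E_1+E_2)x_1-y.\end{aligned} \tag{13}$$

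For $E_1=E_2$ this is (2) with $q=1$, after rescaling $z$.

**Theorem 3.** Let $\Gamma=\tan(\Theta/2)$. The matrices

$$E_1=(B_1-\Gamma B_2)^{-1}(B_1C_1+\Gamma B_2C_2),\qquad E_2=(B_2-\Gamma B_1)^{-1}(B_2C_2+\Gamma B_1C_1)$$

are symmetric and positive definite. With them, (13) contracts by the factor $r$ for all admissible pairs, in a norm that depends only on the bounds. No other choice of $E_1,E_2\succ0$ and norm gives a smaller factor. □

*Proof.* See Appendix C. ∎

## V. Characterisation of the convergence speed through eigenvalues

We return to the unmodified algorithm (2) and study its asymptotic rate.

### A. The eigenvalue region

Let $\mathcal B_\kappa$ be the union of the closed discs in $\mathbb C$ that have as a diameter an interval $[t_1,t_2]\subset[-1,1]$ with $\arctan t_2-\arctan t_1=\theta$. Define

$$\mathcal N_\kappa=\{-s^2:s\in\mathcal B_\kappa\},\qquad \rho_{\max}=\max_{\lambda\in\mathcal N_\kappa}|1-q+q\lambda|.$$

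The region $\mathcal N_\kappa$ consists of the disc $|\lambda|\le r$ and a lobe reaching to $-1$. It meets the real axis in $[-1,r]$.

**Theorem 4.** With the balanced metric, every eigenvalue of every product $X_1X_2$, $X_i\in[L_i,U_i]$, lies in $\mathcal N_\kappa$. Conversely, every point of $\mathcal N_\kappa$ occurs in this way for some bounds on $\mathbb R^4$ with joint condition number $\kappa$. Finally, with $\eta=1/(\sqrt\kappa+1)$ and $0<q<1/(1+\eta^2)$,

$$\rho_{\max}\le\frac{1-2q\eta}{\sqrt{1-q\eta^2/(1-q)}}. \tag{14}$$

□

*Proof.* See Appendix D. ∎

### B. From eigenvalues to global rates

Eigenvalues usually describe only the behaviour near a fixed point where the iteration is differentiable. Here no such restriction is needed.

**Theorem 5.** Use the balanced metric, let $0<q<1$, and let $\max\{\rho_{\max},\sqrt{1-q}\}<\beta<1$. There is a constant $M$, depending only on the bounds, $q$ and $\beta$, such that

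$$\|z_k-z^\star\|_G\le M\beta^k\|z_0-z^\star\|_G$$

for all admissible pairs and all starting points. Here $z^\star$ is the fixed point of (2). □

*Proof.* See Appendix E. ∎

For $q=\frac12$ and $\kappa\ge4$, (14) therefore gives the global bound

$$\limsup_{k\to\infty}\|z_k-z^\star\|^{1/k}\le\big(1+2/\sqrt\kappa\big)^{-1/2}.$$

### C. Comparison with all other metrics

For the converse we allow each coordinate to be a vector in $\mathbb R^d$, as is common in networked problems. The bounds and the metric become $C_i\otimes I_d$, $W_i\otimes I_d$ and $E\otimes I_d$. This leaves $\kappa$ unchanged and preserves balance.

**Theorem 6.** Let $d=2$. For any bounds, any $E\succ0$ and any $q\neq0$, there is an admissible pair for which (2) is linear, with spectral radius at least $r$. If $q>0$, there is also such a pair with spectral radius at least

$$1-\frac{2q}{(\kappa^{1/4}-2/\pi)^2}. \tag{15}$$

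□

*Proof.* See Appendix F. ∎

**Corollary 1.** Let $\rho^\star(q)$ be the infimum over $E$ of the worst asymptotic rate over all $d$, admissible pairs and starting points. For fixed $0<q<1$, as $\kappa\to\infty$,

$$\rho^\star(q)=1-\frac{2q}{\sqrt\kappa}+O(\kappa^{-3/4}),\qquad \inf_{q'}\rho^\star(q')=1-\frac{2}{\sqrt\kappa}+O(\kappa^{-3/4}).$$

The estimates are uniform in $n$ and in the bounds, and the balanced metric attains both. □

*Proof.* Combine (14) with Theorems 5 and 6. For the second estimate take $q'=1-\frac12\sqrt\eta$. ∎

## VI. Application examples

*Weighted elastic net.* Let $f_1$ be a loss with $C_1\preceq\nabla^2f_1\preceq S_1$, where $C_1\prec S_1$. Let $f_2$ be $\frac12\|x\|^2_{C_2}$ plus a weighted $\ell_1$ norm. Both $C_i$ may be singular, as long as their sum is not. Here $W_2=0$, so $B_2=\Sigma B_1$, and substitution gives

$$\kappa=\rho\big((C_1+C_2)^{-1}(S_1+C_2)\big),$$

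$$E=Y\#(Y+C_1Y^{-1}C_1),\qquad Y=(C_1+C_2)\#(S_1-C_1).$$

*Four bounds of rank one.* Take

$$C_{1,2}=\frac12\begin{bmatrix}1&\pm1\\ \pm1&1\end{bmatrix},\qquad W_1=\mathrm{diag}(\epsilon_1,0),\qquad W_2=\mathrm{diag}(0,\epsilon_2),$$

with $0<\epsilon_1\le\epsilon_2$. Neither function need be smooth or strongly convex. In every metric, each $U_i$ has the eigenvalue $1$ and each $L_i$ has the eigenvalue $-1$. Hence the scalar-constant results of [4]–[8] and [9, Theorem 2] certify no rate below one.

In contrast, $\kappa=1+1/\epsilon_1$, and (10) applies with

$$Q^*Q=\mathrm{diag}(\sqrt{\epsilon_1},\sqrt{\epsilon_2}),\qquad P^*P=(Q^*Q)^{-1}+\tfrac12(\sqrt{\epsilon_1}\,C_1+\sqrt{\epsilon_2}\,C_2).$$

For $\epsilon_1=10^{-4}$ we obtain the following rates, rounded outwards.

| Algorithm | Guaranteed rate | Lower bound over all metrics |
|---|---|---|
| Standard ADMM | 0.9902 | 0.9885 (Theorem 6) |
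| ADMM with $q=0.95$ | 0.9822 | 0.9801 (Theorem 6) |
| Scheme (13), one-step factor | 0.9802 | 0.9801 (Theorem 3) |

## VII. Conclusions

The four curvature bounds of an ADMM problem have an invariant that no metric can change, namely their cross-ratio. Its largest eigenvalue fixes the attainable speed to first order. A metric reaching that speed follows from matrix square roots, one singular value decomposition and one geometric mean.

Three limitations remain. With a single metric, the best one-step contraction gap is determined only within a factor of two. Theorem 6 is not claimed for $d=1$. Finally, the balanced metric is generally dense, which may make the subproblems expensive, and finding the best diagonal metric is a separate problem.

## Appendix A. Proof of Theorem 1

### A. Existence and uniqueness

Identify $\mathbb R^{2n}$ with $\mathbb C^n$ through the real-linear bijection

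$$w=(\tan\Theta)^{1/2}(b+\mathrm je^{\mathrm j\Theta}a)=Px+Qu.$$

From (6)–(8) we obtain

$$\omega=\operatorname{Im}w^*w',\qquad \Phi_1+\Phi_2=w^*(\cot\Theta)w, \tag{16}$$

$$\mathcal U_1=\mathbb R^n,\quad\mathcal L_1=e^{\mathrm j\Theta}\mathbb R^n,\quad\mathcal L_2=\mathrm j\mathbb R^n,\quad\mathcal U_2=\mathrm je^{\mathrm j\Theta}\mathbb R^n. \tag{17}$$

Call a real-linear map $J$ *compatible* if $J^2=-I$ and $\omega(\cdot,J\cdot)$ is an inner product. Take any coordinates with $\omega=z^Ty'-y^Tz'$. The compatible maps that exchange the two coordinate subspaces are exactly

$$J(z,y)=(-G^{-1}y,\,Gz),\qquad G\succ0. \tag{18}$$

Such a map sends $\{z=Xy\}$ to $\{y=-GXGz\}$. Hence $E$ is balanced if and only if some compatible $J$ makes the three exchanges

$$\mathcal U_1\leftrightarrow\mathcal L_2,\qquad\mathcal U_2\leftrightarrow\mathcal L_1,\qquad\{u=Ex\}\leftrightarrow\{u=-Ex\}.$$

The first exchange says that $J$ has the form (18) in the coordinates $(\operatorname{Re}w,\operatorname{Im}w)$, with some $H\succ0$ in place of $G$. The second then reads $H(\tan\Theta)H=\tan\Theta$, which forces $H=I$. Thus the first two exchanges hold exactly when $J$ is multiplication by $\mathrm j$.

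The form $\omega$ vanishes on $\{u=Ex\}$. Multiplication by $\mathrm j$ therefore maps this subspace onto its orthogonal complement for $\operatorname{Re}w^*w'$. The third exchange is thus equivalent to

$$\operatorname{Re}\,(P+QE)^*(P-QE)=0. \tag{19}$$

Comparing (8) and (16) shows that $P^*P$ and $Q^*Q$ are real, and that $P^*Q=V+\mathrm jI$ with $V$ real. The first two matrices are positive definite because $(x,u)\mapsto w$ is injective. The symmetric and skew parts of (19) are

$$EQ^*QE=P^*P,\qquad VE=EV^T.$$

The first equation has the unique positive definite solution (10). We check that it also solves the second.

With $Y=(Q^*Q)^{-1}$ we have $P^*P=(V+\mathrm jI)Y(V^T-\mathrm jI)$. The imaginary part shows that $\tilde V=Y^{-1/2}VY^{1/2}$ is symmetric. The real part gives $P^*P=Y^{1/2}(I+\tilde V^2)Y^{1/2}$. Hence $E=Y^{1/2}(I+\tilde V^2)^{1/2}Y^{1/2}$, and $VE$ is symmetric. ∎

### B. Two consequences

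Put $\hat z=G^{1/2}z$ and $\hat y=G^{-1/2}y$. Since the map (18) is multiplication by $\mathrm j$, we have $\|w\|^2=\|\hat z\|^2+\|\hat y\|^2$. In these coordinates $\mathcal L_2$ and $\mathcal U_2$ are the graphs of $L$ and $U$. By (17) their principal angles are the entries of $\Theta$, so

$$\sigma_{\min}\big((I+L^2)^{-1/2}(I+LU)(I+U^2)^{-1/2}\big)=\kappa^{-1/2}. \tag{20}$$

For complex vectors define

$$\Phi(v,v')=(v'-Lv)^*(U-L)^{-1}(v'-Uv).$$

Its real part is a Hermitian form with real coefficients. By (5), $\Phi(v,Xv)\le0$ for $X\in[L,U]$. By (4) and (9), $\Phi_2=\Phi(\hat z,\hat y)$ and $\Phi_1=\Phi(-\hat y,\hat z)$. Writing $v=\hat z-\mathrm j\hat y$ and using (16), we get

$$\operatorname{Re}\Phi(v,\mathrm jv)=\Phi_1+\Phi_2\ge\cot\theta\,\|v\|^2\qquad(v\in\mathbb C^n). \tag{21}$$

## Appendix B. Proof of Theorem 2

For the first part, note that

$$h(U)+h(-L)=2(I-L)^{-1}(I+LU)(I+U)^{-1}.$$

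Since $(1\pm t)^2\le2(1+t^2)$, (20) shows that this matrix has smallest singular value at least $\kappa^{-1/2}$. It is positive semidefinite by (12), so

$$h(U)+h(-L)\succeq\kappa^{-1/2}I. \tag{22}$$

Take $X,X'$ in the interior of $[L,U]$, and put $H=h(X)$, $H'=h(X')$ and $D=(H+H')^{-1}$. For $N=-XX'$ we have $I+N=2(I+H)^{-1}(H+H')(I+H')^{-1}$. Therefore

$$h(N)=(I+H')D(I+H)-I=D+(H^{-1}+H'^{-1})^{-1}+(DH-HD).$$

The last term is skew-symmetric. Also $H,H'\succeq h(U)$ and $H^{-1},H'^{-1}\succeq h(-L)$. By monotonicity of the harmonic mean, the first two terms are at least $\frac12h(-L)$ and $\frac12h(U)$. By (22), the symmetric part of $h(N)$ is thus at least $cI$, with $c=1/(2\sqrt\kappa)$.

Testing on $v+Nv$ gives $\|v\|^2-\|Nv\|^2\ge c\|v+Nv\|^2$, that is,

$$\Big\|N+\frac c{1+c}I\Big\|\le\frac1{1+c}.$$

This extends to the closed interval by continuity. It says that $N$ is negatively averaged in the sense of [5]. Hence

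$$\|(1-q)I+qN\|\le\Big|1-q-\frac{qc}{1+c}\Big|+\frac q{1+c},$$

which is the stated factor. Lemma 1 and (11) complete the first part.

For the second part, let $\mu<1$ be a valid factor. By Lemma 1, the four matrices $R=(1-q)I+qX_1X_2$ with $X_i\in\{L_i,U_i\}$ have induced norm at most $\mu$. Since $I-R=q(I-X_1X_2)$, Lemma 2 gives

$$\kappa\le\|\chi(1)\|\le\Big(\frac{1+\mu}{1-\mu}\Big)^2.$$

Thus $\mu\ge r$. ∎

## Appendix C. Proof of Theorem 3

On the $n$-dimensional subspace $\{a=\Gamma b\}$ the form $\omega$ vanishes. At its nonzero points we have

$$-u^Tx\le\Phi_1=-b^T\Gamma(\Sigma-\Gamma)b<0.$$

It is therefore the graph $u=E_1x$ of a symmetric positive definite matrix. In particular $B_1-\Gamma B_2$ is invertible, and solving for $u$ gives the stated formula. Likewise, $\{b=\Gamma a\}$ is the graph $u=-E_2x$ with $E_2\succ0$.

Now use the coordinates $z=E_1x-u$ and $y=E_2x+u$, so that

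$$a-\Gamma b=-(B_1-\Gamma B_2)z,\qquad b-\Gamma a=(B_2-\Gamma B_1)y.$$

The first line of (13) finds the point of the graph of $-\partial f_2$ with given $z$, and returns its $y$. The second finds the point of the graph of $\partial f_1$ with given $y$, and returns its $z$.

Let $D=(I-\Gamma^4)^{-1}$. From $\Sigma=2\Gamma(I+\Gamma^2)^{-1}$ and (6),

$$\Phi_1=\|a-\Gamma b\|_D^2-\|\Gamma(b-\Gamma a)\|_D^2.$$

The same holds for $\Phi_2$ with $a$ and $b$ exchanged. In the corresponding norms of $z$ and $y$, each half-step thus contracts differences by $\|\Gamma\|=\sqrt r$.

For any $E_1,E_2\succ0$, the subspaces $\mathcal L_1,\mathcal U_1$ are graphs over $y$, because $u^Tx\ge0$ on them. Similarly, $\mathcal L_2,\mathcal U_2$ are graphs over $z$. The proofs of Lemma 2 and of the lower bound in Appendix B use nothing else about the coordinates. They apply unchanged and give optimality. ∎

## Appendix D. Proof of Theorem 4

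### A. Inclusion

**Lemma 3.** If $\lambda\notin\mathcal N_\kappa$, the following Hermitian form in $(v,v')$ is positive definite:

$$|\lambda|\operatorname{Re}\Phi(v,v')+\operatorname{Re}\Phi(v',-\lambda v). \tag{23}$$

□

*Proof.* Write $\lambda=-s^2$ and $v_\pm=sv\pm v'$. Then $\pm s\notin\mathcal B_\kappa$, and $s\ne0$. By the parallelogram law, (23) equals

$$\tfrac12\operatorname{Re}\Phi(v_+,sv_+)+\tfrac12\operatorname{Re}\Phi(v_-,-sv_-).$$

It suffices to show that $\operatorname{Re}\Phi(v,sv)>0$ whenever $v\ne0$ and $s\notin\mathcal B_\kappa$. Note that $[-1,1]\subset\mathcal B_\kappa$.

Let $K=(U-L)^{1/2}$ and $F(s)=I+K(L-sI)^{-1}K$. The substitution $p=K^{-1}(L-sI)v$ gives

$$p^*F(s)p=\Phi(v,sv),\qquad\operatorname{Im}\Phi(v,sv)=\|v\|^2\operatorname{Im}s. \tag{24}$$

By (12), $F(s)\succ0$ for real $|s|>1$. This settles real $s$, and by conjugation we may assume $\operatorname{Im}s>0$.

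Fix $p\ne0$. The function $\vartheta(s)=\arg p^*F(s)p$ is harmonic in the upper half-plane, takes values in $(0,\pi)$, and has zero boundary values outside $[-1,1]$. It is therefore a Poisson integral,

$$\vartheta(s)=\int_{-1}^1\frac{\operatorname{Im}s}{|t-s|^2}\,\xi(t)\,dt,\qquad0\le\xi\le1. \tag{25}$$

By (21) and (24), $\vartheta(\mathrm j)\le\theta$, that is,

$$\int_{-1}^1\frac{\xi(t)}{1+t^2}\,dt\le\theta. \tag{26}$$

When $\xi$ is the indicator of an interval, (25) is the angle that the interval subtends at $s$. This angle is below $\pi/2$ exactly when $s$ lies outside the closed disc with that diameter. For $|s|>1$, the bound $\xi\le1$ thus gives $\vartheta(s)<\pi/2$.

For $|s|\le1$, put $t=\tan(\psi/2)$ with $|\psi|\le\pi/2$. Then

$$\frac{2|t-s|^2}{1+t^2}=1+|s|^2-(1-|s|^2)\cos\psi-2\operatorname{Re}s\,\sin\psi.$$

This has the form $c_1-c_2\cos(\psi-\psi_0)$, with $c_2\ge0$ and $|\psi_0|\le\pi/2$. So the ratio of the kernel in (25) to the kernel in (26) is unimodal on $[-1,1]$.

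Under the constraint (26), the integral (25) is largest when $\xi=1$ where this ratio is largest. The maximiser is therefore the indicator of an interval $[t_1,t_2]$ with $\arctan t_2-\arctan t_1=\theta$. Since $s\notin\mathcal B_\kappa$, we again get $\vartheta(s)<\pi/2$. ∎

If $-XX'v=\lambda v$ with $v\ne0$, both terms of (23) are nonpositive at $v'=X'v$. Hence $\lambda\in\mathcal N_\kappa$, and (11) gives the inclusion.

### B. Sharpness

Let $s$ lie in a defining disc with diameter $[t_1,t_2]$, centre $m$ and radius $e$. Define

$$Z_s=\begin{bmatrix}\operatorname{Re}s&-\operatorname{Im}s\\ \operatorname{Im}s&\operatorname{Re}s\end{bmatrix},\qquad X(s)=\begin{bmatrix}0&Z_s\\Z_s^T&0\end{bmatrix}.$$

Take $E=I$, $L_2=-U_1=X(m)-eI$ and $U_2=-L_1=X(m)+eI$. These matrices commute, and in a common eigenbasis they give the scalar intervals $[t_1,t_2]$ and $[-t_2,-t_1]$. They come from

$$C_i=h(U_i),\qquad T_i=h(-L_i),\qquad W_i=T_i(I-C_iT_i)^{-1}.$$

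Assumption 2 holds because $[t_1,t_2]\ne[-1,1]$. The metric is balanced with $G=I$, and

$$\chi(1)=\frac{(1+t_1^2)(1+t_2^2)}{(1+t_1t_2)^2}\,I=\kappa I.$$

Since $\|X(s)-X(m)\|=|s-m|\le e$, we may choose $X_1=-X(s)$ and $X_2=X(\bar s)$. Their product is $-\mathrm{diag}(Z_s^2,Z_{\bar s}^2)$, which has the eigenvalue $-s^2$.

### C. Proof of (14)

With $\psi=\arctan t_1+\arctan t_2$, a defining disc is

$$(1-|s|^2)\cos\psi+2\operatorname{Re}s\,\sin\psi\ge(1+|s|^2)\cos\theta,$$

where $|\sin\psi|\le\cos\theta$ and $|s|\le1$. Putting $t=2|\operatorname{Re}s|$, we obtain $|s|^2\le1-2\eta+\eta t$. Consequently

$$|1-q-qs^2|^2=(1-q+q|s|^2)^2-q(1-q)t^2\le(1-2q\eta+q\eta t)^2-q(1-q)t^2.$$

Maximising the last expression over real $t$ gives (14). ∎

## Appendix E. Proof of Theorem 5

By Theorem 2 the fixed point exists, and $\beta_0=\limsup\|z_k-z^\star\|^{1/k}<1$. For $k\ge0$ put

$$\hat z_k=G^{1/2}(z_k-z^\star),\quad\hat y_k=G^{-1/2}(\mathcal D_2z_k-\mathcal D_2z^\star),\quad\hat z'_k=G^{1/2}(\mathcal D_1\mathcal D_2z_k-z^\star).$$

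Extend these sequences by zero for $k<0$. The zero values correspond to the fixed point, so Lemma 1 gives, for all integers $k,l$,

$$\Phi(\hat z_k,\hat y_k)\le0,\quad\Phi(\hat z_k-\hat z_{k+l},\,\hat y_k-\hat y_{k+l})\le0,\quad\Phi(\hat y_k,-\hat z'_k)\le0. \tag{27}$$

Let $\beta_1=\max\{\beta,\beta_0\}$ and $\beta_1<\tau\le1$. On the circle $\zeta=\tau e^{\mathrm jt}$ define $Z=\sum_k\hat z_k\zeta^{-k}$, and define $Y,Z'$ likewise. All three series converge absolutely. Iteration (2) becomes

$$Z'=\lambda Z-\zeta\hat z_0/q,\qquad\lambda=(\zeta-1+q)/q. \tag{28}$$

Write $\langle\cdot\rangle$ for the mean over $t$. Summing (27) with weights $\tau^{-2k}$ and using Parseval's identity gives

$$\langle\operatorname{Re}\Phi(Z,Y)\rangle\le0,\quad\langle|1-\zeta^l|^2\operatorname{Re}\Phi(Z,Y)\rangle\le0,\quad\langle\operatorname{Re}\Phi(Y,-Z')\rangle\le0. \tag{29}$$

We next show that $|\lambda|$ is a nonnegative combination of the weights $1$ and $|1-\zeta^l|^2$. With $p=1-q$, the binomial series gives

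$$q|\lambda|=(\tau^2+p^2-2p\tau\cos t)^{1/2}=c_0-\sum_{l\ge1}c_l\cos lt.$$

Here $c_l\ge0$, because the powers of $\cos t$ have nonnegative Fourier coefficients. The expansion also converges at the imaginary value of $t$ with $e^{\mathrm jt}=\tau$, where the radicand is $q(\tau^2-p)>0$. Subtracting the two expansions yields

$$q|\lambda|=\sqrt{q(\tau^2-p)}+\sum_{l\ge1}\frac{c_l}{2\tau^l}\,|1-\zeta^l|^2,$$

with uniform convergence. Hence (29) implies

$$\big\langle|\lambda|\operatorname{Re}\Phi(Z,Y)+\operatorname{Re}\Phi(Y,-Z')\big\rangle\le0. \tag{30}$$

On the compact annulus $\beta\le|\zeta|\le1$ we have $\lambda\notin\mathcal N_\kappa$, so the form (23) is uniformly positive definite there. By (28) and Young's inequality, the integrand in (30) is at least $c\|Z\|^2-c'\|\hat z_0\|^2$. The constants $c,c'>0$ depend only on the bounds, $q$ and $\beta$. Letting $\tau\downarrow\beta_1$, we obtain

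$$\sum_{k\ge0}\beta_1^{-2k}\|\hat z_k\|^2\le M^2\|\hat z_0\|^2, \tag{31}$$

with $M>1$ depending on the same data.

Every tail of the trajectory is a trajectory with the same $\beta_0$. The sums $s_l=\sum_{k\ge l}\beta_1^{-2k}\|\hat z_k\|^2$ therefore satisfy $s_l\le M^2(s_l-s_{l+1})$, so they decay geometrically. This gives $\beta_0<\beta_1$. Thus $\beta_1=\beta$, and (31) proves the theorem. ∎

## Appendix F. Proof of Theorem 6

Let $\Pi_1,\Pi_2$ be the orthogonal projectors onto two lines of $\mathbb R^2$ at angle $\phi\in[0,\pi/2]$. This is the configuration behind [9, Theorem 1]. By Lemma 1, the matrices

$$X_i=U_i\otimes\Pi_i+L_i\otimes(I-\Pi_i)$$

come from admissible functions. Use an eigenbasis of $\Pi_1$ for the rows and one of $\Pi_2$ for the columns. Then $\lambda I-X_1X_2$ becomes

$$\begin{bmatrix}\cos\phi\,(\lambda I-U_1U_2)&-\sin\phi\,(\lambda I-U_1L_2)\\ \sin\phi\,(\lambda I-L_1U_2)&\cos\phi\,(\lambda I-L_1L_2)\end{bmatrix}.$$

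Let $\Lambda$ be the set of eigenvalues of $X_1X_2$ as $\phi$ varies. It is a compact subset of the closed unit disc.

For $\lambda\notin\Lambda$, the cases $\phi=0,\pi/2$ show that all four factors of $\chi(\lambda)$ are invertible. When they are invertible and $0<\phi<\pi/2$, a Schur complement shows that the block matrix is singular exactly when $-\cot^2\phi$ is an eigenvalue of $\chi(\lambda)$. Hence $\chi(\lambda)$ has no eigenvalue in $(-\infty,0]$ for $\lambda\notin\Lambda$. Also $1\notin\Lambda$, by Lemma 2.

Using the principal square root, $\Psi=h(\chi^{1/2})$ is holomorphic outside $\Lambda$, has spectral radius below one, and vanishes at $\infty$. Let $\varphi$ be a conformal map onto the unit disc from a domain that contains $1$ and $\infty$ and avoids $\Lambda$, with $\varphi(\infty)=0$.

The function $\operatorname{tr}\Psi^k$ is bounded by $n$ and vanishes to order at least $k$ at $\infty$. Schwarz's lemma gives $|\operatorname{tr}\Psi(1)^k|\le n|\varphi(1)|^k$. By Lemma 2 the eigenvalues of $\Psi(1)$ are negative and include $-r$. Letting $k\to\infty$, we obtain

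$$r\le|\varphi(1)|. \tag{32}$$

Suppose that $\max_\Lambda|1-q+q\lambda|<\beta<1$. Then $\varphi(\lambda)=\beta/(1-q+q\lambda)$ is a valid choice, and (32) gives $r\le\beta$. This proves the first claim.

For the second claim, write $\max_\Lambda\operatorname{Re}\lambda=\cos\gamma$. We have $\gamma>0$ because $1\notin\Lambda$, and $\gamma<\pi$ by the first claim with $q=\frac12$. Take as domain the exterior of $\{|\lambda|\le1,\ \operatorname{Re}\lambda\le\cos\gamma\}$. The map

$$\lambda\mapsto\frac{e^{\mathrm j\gamma}-\lambda}{\lambda-e^{-\mathrm j\gamma}}$$

sends it onto the sector $0<\arg<\pi+\gamma$, with $1\mapsto e^{\mathrm j\gamma}$ and $\infty\mapsto e^{\mathrm j\pi}$. The power $\pi/(\pi+\gamma)$ maps this sector onto the upper half-plane. The two points become $e^{\mathrm j\gamma'}$ and $e^{\mathrm j(\pi-\gamma')}$, where $\gamma'=\pi\gamma/(\pi+\gamma)$. Hence $|\varphi(1)|=\cos\gamma'$.

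Now (32) gives $\gamma'/2\le\tan(\gamma'/2)\le\kappa^{-1/4}$. Since $1/\gamma=1/\gamma'-1/\pi$,

$$1-\cos\gamma\le\frac{\gamma^2}2\le\frac2{(\kappa^{1/4}-2/\pi)^2}.$$

For some $\phi$, the spectral radius of (2) is at least $1-q+q\cos\gamma$. This proves (15). ∎

## References

[1] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, 2011.

[2] E. Ghadimi, A. Teixeira, I. Shames, and M. Johansson, "Optimal parameter selection for the alternating direction method of multipliers (ADMM): quadratic problems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] J. Liang, J. Fadili, and G. Peyré, "Local convergence properties of Douglas–Rachford and ADMM," arXiv:1606.02116, 2016.

[4] P. Giselsson and S. Boyd, "Linear convergence and metric selection for Douglas–Rachford splitting and ADMM," *IEEE Trans. Autom. Control*, vol. 62, 2017.

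[5] P. Giselsson, "Tight global linear convergence rate bounds for Douglas–Rachford splitting," *J. Fixed Point Theory Appl.*, vol. 19, 2017.

[6] E. K. Ryu, A. B. Taylor, C. Bergeling, and P. Giselsson, "Operator splitting performance estimation: tight contraction factors and optimal parameter selection," *SIAM J. Optim.*, vol. 30, 2020.

[7] L. Briceño-Arias and F. Roldán, "Optimal leveraging of smoothness and strong convexity for Peaceman–Rachford splitting," arXiv:2601.12190, 2026.

[8] L. Briceño-Arias, F. Roldán, and A. Taylor, "Douglas–Rachford algorithm with relaxed resolvents," arXiv:2611.21377, 2026.

[9] T. Erseghe, "New results on the local linear convergence of ADMM: a joint approach," arXiv:1907.03823, 2019.

[10] C. L. Siegel, "Symplectic geometry," *Amer. J. Math.*, vol. 65, 1943.

[11] M. Burger and M. B. Pozzetti, "Maximal representations, non-Archimedean Siegel spaces, and buildings," *Geom. Topol.*, vol. 21, 2017.

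[12] N. Aronszajn and W. F. Donoghue, "On exponential representations of analytic functions in the upper half-plane with positive imaginary part," *J. Analyse Math.*, vol. 5, 1956.

[13] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[14] R. Boczar, L. Lessard, and B. Recht, "Exponential convergence bounds using integral quadratic constraints," in *Proc. IEEE Conf. Decision and Control*, 2015.

[15] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[16] M. Yan and W. Yin, "Self equivalence of the alternating direction method of multipliers," in *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer, 2016.
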